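\documentclass{amsart}
\usepackage{amsmath,amssymb,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\bU}{\mathbb{U}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\epsilon}
\newcommand{\del}{\delta}
\newcommand{\bx}{{\bar x}}
\newcommand{\bd}{{\bar d}}
\newcommand{\brho}{{\bar\rho}}
\newcommand{\csd}{\bar\partial}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
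\DeclareMathOperator{\epi}{epi}

\begin{document}
\title[Sampling Gradients of the Spectral Abscissa]{Sampling Gradients of the Spectral Abscissa beyond the Directionally Lipschitz Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many gradients should be sampled to approximate the Clarke subdifferential of the spectral abscissa at a matrix where this function is not directionally Lipschitz. Unlimited sampling always produces the whole hyperplane of matrices of trace one. For finite samples we determine the admissible sizes at every such matrix whose active eigenvalues are nonderogatory. At one conjugate pair of double eigenvalues, $m$ gradients drawn from a ball of radius $\eps$ recover the subdifferential if and only if $\eps^{-1/2}\ll m\ll\eps^{-3}$. At an eigenvalue of multiplicity three or more, no sample size recovers it. We also prove that, almost surely, the unmodified gradient sampling algorithm has no nonstationary transversal cluster point whose active eigenvalues are one conjugate pair of double eigenvalues. This is so even though zero can be a convex combination of gradients arbitrarily near such a point.
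\end{abstract}

\maketitle

\section{Introduction}

The gradient sampling (GS) algorithm replaces the Clarke subdifferential of a function by the convex hull of gradients drawn at random from a small ball. It was devised in \cite{BLO02b} to minimize the spectral abscissa $\alpha$, the largest real part of an eigenvalue of a matrix. Convergence was proved for locally Lipschitz functions in \cite{BLO05,Kiw07}, and Burke and Lin \cite{BL21} carried the analysis over to directionally Lipschitz functions. Their work rests on the fact that the gradients of such a function near a point generate its subdifferential there \cite[Corollary 6.1]{BLO02a} (see Theorem \ref{thm:BLO}, and \cite{DIL15} for stratifiable functions). In that setting a larger sample can do no harm. They close by pointing out that the class does not include the nonsymmetric spectral functions. Indeed, by the work of Burke and Overton \cite{BO01}, an active Jordan block of size three already lies outside of it. Explaining the good performance of the algorithm at such points is proposed as a problem in \cite[Section 3.3]{BCLOS20}.

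In this note we ask a question that comes before convergence: where $\alpha$ is not directionally Lipschitz, \emph{which sample sizes} recover its subdifferential? It is known from \cite[Example 7.2]{BLO02a} that the nearby gradients of a non-Lipschitz function can generate the wrong set. We show that for spectral functions this is the rule. At a nonscalar matrix, the nearby gradients generate the subdifferential only if the function is directionally Lipschitz (Theorem \ref{thm:all}). A finite sample, however, may miss the gradients responsible for the error. Theorem \ref{thm:size} determines exactly when it does so while still finding the gradients that are needed. Suppose the active eigenvalues are nonderogatory. If their multiplicities are at most two, and they include $\kappa\ge1$ conjugate pairs of double eigenvalues, then $m$ gradients from a ball of radius $\eps$ recover the subdifferential if and only if
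\[
\eps^{-\kappa/2}\ll m\ll\eps^{-(\kappa+5)/2}.
\]
If some multiplicity exceeds two, then no sample size does. Finally, we use the rarity of the harmful gradients to prove a convergence result for the GS algorithm at a nonreal double eigenvalue (Theorem \ref{thm:conv}). We know of no earlier result on these sample sizes, or on the convergence of the algorithm at such points.

Section \ref{sec:pre} has three parts: (1) notation, (2) estimates for the rightmost root of a polynomial, and (3) a local model for the spectral abscissa. Section \ref{sec:approx} treats the approximation of the subdifferential, and Section \ref{sec:GS} treats the algorithm. Section \ref{sec:end} describes what is left open.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
We follow the terminology of \cite{RW98}. The closed unit ball of a Euclidean space is $\B$, and smooth means $C^\infty$. The space $\M$ of real $N\times N$ matrices, $N\ge2$, has the inner product $\tr X^TY$. An eigenvalue of $X$ is \emph{active} if its real part is $\alpha(X)$, and \emph{nonderogatory} if it has only one Jordan block. The constants implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ may depend on the function, on the reference point $\bx$ and, in Section \ref{sec:GS}, on the parameters of the algorithm. Any other dependence is shown by a subscript or stated.

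Let $f$ be continuous, and continuously differentiable on an open set of full measure. Let $\cD$ be the largest such set. The Clarke subdifferential of $f$ and the hull of its nearby gradients are
\[
\begin{aligned}
\csd f(x)&:=\{v\mid (v,-1)\in\cl\conv N_{\epi f}(x,f(x))\},\\
G_\del(x)&:=\cl\conv\nabla f((x+\del\B)\cap\cD).
\end{aligned}
\]
The function $f$ is \emph{directionally Lipschitz} at $\bx$ if there are a unit vector $e$ and $M\in\R$ such that $f(x+td)-f(x)\le Mt$ for all $x$ near $\bx$, $d$ near $e$ and small $t>0$. When $\csd f(\bx)\neq\emptyset$, this holds if and only if $\csd f(\bx)$ contains no line \cite[Theorem 8.49, Exercise 9.42]{RW98}.

\begin{thm}[The Gradient Formula]\cite[Corollary 6.1]{BLO02a}\label{thm:BLO}
If $f$ is also absolutely continuous on line segments and is directionally Lipschitz at $\bx$, then
\begin{equation}\label{eq:formula}
\csd f(\bx)=\bigcap_{\del>0}G_\del(\bx).
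\end{equation}
\end{thm}

The finite sample counterpart of \eqref{eq:formula} is set convergence in probability.

\begin{defn}[Consistent Sample Sizes]
Let $\cG_{m,\eps}$ be the convex hull of the gradients of $f$ at $m$ points drawn independently and uniformly from $\bx+\eps\B$. A rule $m=m(\eps)$ is \emph{consistent} at $\bx$ if, for all $R,\eta>0$, the set $\cG=\cG_{m(\eps),\eps}$ satisfies
\begin{align}
\csd f(\bx)\cap R\B&\subset\cG+\eta\B,\tag{I}\\
\cG\cap R\B&\subset\csd f(\bx)+\eta\B\tag{O}
\end{align}
with probability tending to $1$ as $\eps\downarrow0$.
\end{defn}

We obtain outer bounds on $\csd f$ from the following observation.

\begin{lem}[Descent Fields]\label{lem:field}
Let $V$ be a continuous vector field and $M\in\R$. Suppose that for each $x$ near $\bx$ there is a curve $x(t)=x+tV(x)+o(t)$ with $f(x(t))\le f(x)+Mt$ for small $t\ge0$. Then $\ip{v}{V(\bx)}\le M$ for all $v\in\csd f(\bx)$.
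\end{lem}
\begin{proof}
The vector $(V(x),M)$ is tangent to $\epi f$ at each of its points above $x$, so its inner product with every regular normal there is nonpositive. This inequality passes to limits and to closed convex hulls.
\end{proof}

\subsection{The Rightmost Root of a Polynomial}
Let $\F$ be $\R$ or $\C$, and let $q\ge1$. For $c\in\F^{q-1}$ set
\[
p_c(w):=w^q-\sum_{j=1}^{q-1}c_jw^{q-1-j},\qquad
\phi(c):=\max\{\re w\mid p_c(w)=0\}.
\]
The roots $w_1,\dots,w_q$ sum to zero, so $\phi\ge0$ and $|\re w_l|\le q\phi$. Put $r:=\max_l|w_l|$. For $q\ge2$ we have $2c_1=\sum_l w_l^2$. Since $w^2+|w|^2=2w\re w$, it follows that
\begin{equation}\label{eq:roots}
|c_j|\lesssim r^{j+1}\quad\text{and}\quad
\Big|2c_1+\sum_l|w_l|^2\Big|\le2q^2r\phi(c).
\end{equation}
Call $c$ \emph{generic} if the roots are distinct and the rightmost root $w$ is unique, up to conjugation when $\F=\R$. The generic points form an open set of full measure. Write $\theta\cdot c:=\re\sum_j\theta_jc_j$. By implicit differentiation, the derivative of $\phi$ at a generic point is represented in this pairing by the vector $\theta\in\F^{q-1}$ with
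\begin{equation}\label{eq:theta}
\theta_j=\frac{w^{q-1-j}}{p_c'(w)}\quad(\F=\C),\qquad
\theta_j=\re\frac{w^{q-1-j}}{p_c'(w)}\quad(\F=\R).
\end{equation}

The next inequality is what separates multiplicity two from higher multiplicities. It says that $\re\theta_1$ can be of moderate size only where the whole gradient is of order at least $1/\eps$.

\begin{lem}[Gradients near a Multiple Root]\label{lem:large}
Let $q\ge3$ and $C_0>0$. For all small $\eps>0$ and all generic $c$ with $\norm{c}\le C_0\eps$,
\[
\eps^{1/q}\re\theta_1+\eps\norm{\theta}\gtrsim1,
\]
with a constant depending only on $q$ and $C_0$.
\end{lem}
\begin{proof}
Write $p=p_c$ and note that $r\lesssim\eps^{1/q}$. Set $S:=\re(p''(w)/p'(w))$. Expressing $S$ through the roots and then through the coefficients gives
\begin{equation}\label{eq:S}
S=2\sum_{w_l\ne w}\frac{\re(w-w_l)}{|w-w_l|^2}\ge\frac{q\phi}{2r^2},
\qquad
|S-q(q-1)\re\theta_1|\lesssim\norm{c}\norm{\theta}.
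\end{equation}
We claim that
\begin{equation}\label{eq:lag}
1\lesssim r|\re\theta_1|+r^2\norm{\theta}.
\end{equation}
For $\F=\C$ this follows from $|\theta_{q-1}|\ge(2r)^{1-q}$ and $q\ge3$. For $\F=\R$ we use the identity
\[
\frac{p(z)}{(z-w)p'(w)}=\sum_{j=0}^{q-1}\frac{w^{q-1-j}}{p'(w)}\,p_j(z),
\qquad p_j(z):=z^j-\sum_{i=1}^{j-1}c_iz^{j-1-i}.
\]
Average it with the same identity for $\bar w$. The result is a polynomial of the form $\text{const}+\sum_{j\ge1}\theta_jp_j(z)$ that equals $1$ or $1/2$ at $w$ and vanishes at every root $w'\notin\{w,\bar w\}$. Such a root exists since $q\ge3$. Subtracting the values at $w$ and $w'$ gives $1\lesssim\sum_jr^j|\theta_j|$, which proves \eqref{eq:lag}.

Since $\norm{c}\lesssim r^2$, the relations \eqref{eq:roots}, \eqref{eq:S} and \eqref{eq:lag} yield
\[
1\lesssim rS+r^2\norm{\theta}\quad\text{and}\quad r^2\le2|c_1|+4qr^2(rS).
\]
If $rS$ is less than a suitably small constant, then $r^2\lesssim\eps$ and $\eps\norm{\theta}\gtrsim1$. Otherwise $\eps^{1/q}S\gtrsim1$. As $S\ge0$, in either case $\eps^{1/q}S+\eps\norm{\theta}\gtrsim1$. By \eqref{eq:S}, for small $\eps$ the left side is at most $q(q-1)(\eps^{1/q}\re\theta_1+\eps\norm{\theta})$.
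\end{proof}

When $q=2$, both $c$ and $\theta$ are scalars and $\phi(c)=\re\sqrt c$. If $\F=\R$, then $\theta=0$ for $c<0$ and $\theta=1/(2\sqrt c)$ for $c>0$. If $\F=\C$, then the generic points are $c=w^2$ with $\re w>0$, and $\theta=1/(2w)$. In both cases $\re\theta\ge0$. For $0<s\le\rho$ define
\[
\Omega(\rho,s):=\{w^2\mid0<\re w\le s,\ |\im w|\le\rho\},
\]
and let $\Omega_\pm(\rho,s)$ be the parts of this set on which $\pm\im w\ge\rho/2$. The map $w\mapsto w^2$ has Jacobian $4|w|^2$, so each of the three sets has area $\asymp\rho^3s$. Moreover,
\begin{equation}\label{eq:Omega}
0<\re\theta\le2s/\rho^2\quad\text{and}\quad
1/(8\rho)\le\mp\im\theta\le1/\rho\qquad\text{on }\Omega_\pm(\rho,s).
\end{equation}
Finally, the formula $\phi(c)=((|c|+\re c)/2)^{1/2}$ shows that
\begin{equation}\label{eq:sub}
\phi(c+\tilde c)\le\phi(c)+\phi(\tilde c),\qquad\text{and}\qquad
\phi(c)\le\frac{|\im c|}{2|\re c|^{1/2}}\ \text{ if }\re c<0.
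\end{equation}

\subsection{A Local Model for the Spectral Abscissa}\label{sec:model}
Let $f=h_0+\alpha\circ F$, where $h_0:\R^n\to\R$ and $F:\R^n\to\M$ are smooth. We use the standard local reduction (see \cite{Arn71,BLO01}). Let $\lambda_1,\dots,\lambda_J$ be the distinct active eigenvalues of $F(\bx)$ in the closed upper half-plane, with multiplicities $q_1,\dots,q_J$. Put $\F_a=\R$ if $\lambda_a$ is real and $\F_a=\C$ otherwise. For $x$ near $\bx$, let $s_a(x)$ be the mean of the $q_a$ eigenvalues of $F(x)$ near $\lambda_a$. Their deviations from this mean are the roots of $p_{c_a(x)}$ for some $c_a(x)\in\F_a^{q_a-1}$. The functions $s_a$ and $c_a$ are smooth, because the power sums of these eigenvalues are contour integrals of the resolvent. With $\bar s:=J^{-1}\sum_a\re s_a$, $h:=h_0+\bar s$ and $\ell_a:=\re s_a-\bar s$, we have
\begin{equation}\label{eq:model}
f=h+\psi\circ\Phi\ \text{ near }\bx,\qquad
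\psi(\ell,c):=\max_a\,(\ell_a+\phi(c_a)).
\end{equation}
Here $\Phi:=(\ell,c)$ vanishes at $\bx$ and takes values in
\[
\bU:=\Big\{\ell\in\R^J\ \Big|\ \sum_a\ell_a=0\Big\}\times\prod_a\F_a^{q_a-1}.
\]
A pair $\xi=(\pi,\theta)\in\R^J\times\prod_a\F_a^{q_a-1}$ acts on $\bU$ by $\xi\cdot(\ell,c):=\sum_a\pi_a\ell_a+\theta\cdot c$, where $\theta\cdot c:=\sum_a\theta_a\cdot c_a$. Every linear functional on $\bU$ has exactly one representative with $\sum_a\pi_a=1$, and we use that one unless we say otherwise.

\begin{defn}[Transversal and Curved Points]
The point $\bx$ is \emph{transversal} if $\Phi'(\bx)$ is surjective. Let $Z:=\ker\Phi'(\bx)$. A transversal point is \emph{curved} if, for every $\theta\neq0$, the quadratic form $\nabla^2(\theta\cdot c)(\bx)$ is not identically zero on $Z$.
\end{defn}

The second condition says that the manifold $\Phi^{-1}(0)$, on which the active multiplicities persist, bends in each of the normal directions $\nabla(\theta\cdot c)(\bx)$.

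\begin{lem}[Nonderogatory Matrices]\label{lem:matrix}
For $f=h_0+\alpha$ on $\M$, every matrix $A$ whose active eigenvalues are nonderogatory is transversal and curved.
\end{lem}
\begin{proof}
Let $P_a$ be the spectral projector of $A$ for $\lambda_a$, and let $E_a:=(A-\lambda_aI)P_a$. The sum of $(\lambda-\lambda_a)^{j+1}$ over the eigenvalues $\lambda$ near $\lambda_a$ has derivative $X\mapsto(j+1)\tr(P_aE_a^jX)$ at $A$. Newton's identities then give
\[
s_a'(A)X=\tr(P_aX)/q_a\quad\text{and}\quad c_{a,j}'(A)X=\tr(E_a^jX).
\]
The matrices $P_a,E_a,\dots,E_a^{q_a-1}$, together with their conjugates for nonreal $\lambda_a$, are linearly independent. Hence no nonzero $(\pi,\theta)$ with $\sum_a\pi_a=0$ annihilates the range of $\Phi'(A)$, and $A$ is transversal. The same formulas show that $Z^\perp$ consists of polynomials in $A^T$, and that $Y:=\nabla(\theta\cdot c)(A)$ is nonzero and nilpotent when $\theta\ne0$.

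A function $\varphi$ that is invariant under similarity satisfies
\begin{equation}\label{eq:equiv}
\nabla\varphi(SXS^{-1})=S^{-T}\nabla\varphi(X)S^T.
\end{equation}
Apply this to $\varphi=\theta\cdot c$ and $S=e^{tY}$, and differentiate at $t=0$. We find that $\nabla^2\varphi(A)$ maps $YA-AY$ to $W:=YY^T-Y^TY$. Also $YA-AY\in Z$, since $\Phi$ is invariant. If the Hessian form vanished on $Z$, then $W$ would lie in $Z^\perp$ and so commute with $Y$. But then $\norm{W}^2=\tr Y^T(WY-YW)=0$. Thus $Y$ would be both normal and nilpotent, which forces $Y=0$, a contradiction.
\end{proof}

From now on $\bx$ is transversal whenever the model \eqref{eq:model} is used. Define the affine maps
\[
\Lambda_x(\xi):=\nabla(h+\xi\cdot\Phi)(x).
\]
By transversality, $\norm{\xi-\xi'}\asymp\norm{\Lambda_x(\xi)-\Lambda_x(\xi')}$ for $x$ near $\bx$. The next formula is due to Burke and Overton \cite{BO01} for complex matrices. We include a proof that covers the real case. The use of the Gauss--Lucas theorem for this purpose comes from \cite{BLO04}.

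\begin{lem}[The Subdifferential]\label{lem:sd}
We have $\csd f(\bx)=\Lambda_\bx(\Sigma)$, where
\[
\Sigma:=\Big\{(\pi,\theta)\ \Big|\ \pi\ge0,\ \sum_a\pi_a=1,\ \re\theta_{a,1}\ge0\text{ whenever }q_a\ge2\Big\}.
\]
\end{lem}
\begin{proof}
Since $h$ is smooth and $\Phi$ is a submersion, it suffices to show that $\csd\psi(0)=\Sigma$. Let $(\pi,\theta)\in\csd\psi(0)$. Moving $\ell$ in the direction $J^{-1}(1,\dots,1)-e_a$ increases $\psi$ at rate at most $1/J$, so $\pi_a\ge0$ by Lemma \ref{lem:field}. Next let $p=p_{c_a}$ with $q_a\ge2$. If $\re w>\phi(c_a)$, then $p'(w)/p(w)$ has positive real part, and by the Gauss--Lucas theorem so does $p''(w)/p'(w)$. Hence $p(w)+tp''(w)\ne0$ for $t\ge0$. Therefore replacing $p$ by $p+tp''$ does not increase $\psi$. At the origin this vector field only decreases $c_{a,1}$, so Lemma \ref{lem:field} gives $\re\theta_{a,1}\ge0$.

Conversely, let $\xi\in\Sigma$ satisfy all of the inequalities strictly. By \eqref{eq:roots}, for small $c_a$,
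\[
\theta_a\cdot c_a\le-\tfrac12r^2\re\theta_{a,1}+O_\xi(r\phi(c_a)+r^3)\le\pi_a\phi(c_a).
\]
Thus $\xi\cdot u\le\psi(u)$ for $u$ near $0$, and $\xi\in\csd\psi(0)$. Such $\xi$ are dense in $\Sigma$.
\end{proof}

In particular, $f$ is directionally Lipschitz at $\bx$ exactly when each active eigenvalue is either simple, or real and double.

We end this section with two estimates that are used throughout. Call $u\in\bU$ \emph{generic} if each $c_a$ is generic and only one index $a$, the \emph{leading} index, attains the maximum in \eqref{eq:model}. Almost every $u$ is generic. The derivative of $\psi$ at such a point is $\xi(u)=(e_a,\theta)$, where $\theta_a$ is given by \eqref{eq:theta} and the other blocks of $\theta$ vanish. We call $y$ generic if $\Phi(y)$ is, and then $\nabla f(y)=\Lambda_y(\xi(\Phi(y)))$.

Let $x$ be near $\bx$ and let $\eps$ be small. Given generic points $y^i\in x+\eps\B$, with $\xi^i=(\pi^i,\theta^i):=\xi(\Phi(y^i))$, and convex weights $\mu_i$, set
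\begin{equation}\label{eq:combo}
g:=\sum_i\mu_i\nabla f(y^i),\qquad
\bar\xi=(\bar\pi,\bar\theta):=\sum_i\mu_i\xi^i,\qquad
\sigma:=\eps\sum_{y^i\ne x}\mu_i\norm{\theta^i}.
\end{equation}
Replacing each $\Lambda_{y^i}$ by $\Lambda_x$ gives the first estimate:
\begin{equation}\label{eq:basic}
\norm{g-\Lambda_x(\bar\xi)}\lesssim\eps+\sigma,\qquad\text{and hence}\qquad
\norm{\bar\xi}\lesssim1+\norm{g}+\sigma.
\end{equation}

For the second, let $P_Z$ be the orthogonal projector onto $Z$. Then $(u,z):=(\Phi(y),P_Z(y-\bx))$ are smooth coordinates near $\bx$. By the \emph{box} of radius $s$ about $x$ we mean the set on which each of $u$ and $z$ is within $s$ of its value at $x$. There are constants $0<b<C_0$ with the following property.
\begin{enumerate}
\item[(D)] The ball $x+\eps\B$ contains the box of radius $b\eps$ about $x$ and is contained in the box of radius $C_0\eps$. If $y$ is uniform on this ball, then $(u,z)$ has density $\asymp\eps^{-n}$ there.
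\end{enumerate}

\section{Approximating the Subdifferential}\label{sec:approx}

\subsection{Unlimited Sampling}
For spectral functions Theorem \ref{thm:BLO} has a converse, and it requires no assumption on the Jordan structure.

\begin{thm}[Unlimited Sampling]\label{thm:all}
Let $f:\M\to\R$ be continuous, semialgebraic and invariant under similarity, with $\tr\nabla f$ bounded near $A$. If $f$ is not directionally Lipschitz at $A$, then
\[
G_\del(A)+\{Y\mid\tr Y=0\}=G_\del(A)\qquad\forall\,\del>0.
\]
Consequently, if $A$ is not a multiple of $I$, then \eqref{eq:formula} holds at $A$ if and only if $f$ is directionally Lipschitz at $A$. The hypotheses hold for the spectral radius and for $\alpha$. Wherever $\alpha$ is not directionally Lipschitz, its sets $G_\del(A)$ all equal $\{Y\mid\tr Y=1\}$.
\end{thm}
\begin{proof}
The lineality space of $G_\del(A)$ decreases as $\del\downarrow0$, so it equals a fixed subspace $L$ for all $\del\le\del_0$. For $S$ near $I$, conjugation by $S$ maps $A+\frac12\del_0\B$ into $A+\del_0\B$. By \eqref{eq:equiv}, $S^{-T}G_{\del_0/2}(A)S^T\subset G_{\del_0}(A)$, and so $S^{-T}LS^T\subset L$. Differentiating in $S$ shows that $XY-YX\in L$ for all $X\in\M$ and $Y\in L$. Since $\tr\nabla f$ is bounded, $L$ consists of matrices of trace zero. These form a simple Lie algebra, so $L$ is either all of them or $\{0\}$.

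Suppose $L=\{0\}$. Then $G_{\del_0}(A)$ contains no line, so its support function is bounded above by some $M$ near a unit vector $e$. Fix $d$ near $e$ and a small $t>0$. For almost every $X$ near $A$, the segment $[X,X+td]$ meets the complement of $\cD$ in a null set. This set is semialgebraic and hence finite. Therefore $f(X+td)-f(X)\le Mt$, and by continuity this holds for all $X$ near $A$. So $f$ is directionally Lipschitz at $A$, which proves the first statement.

Lemma \ref{lem:field}, applied to the curves $e^{tK}Xe^{-tK}$ with $K\in\M$, shows that every element of $\csd f(A)$ commutes with $A^T$. If $A$ is not a multiple of $I$, then $\csd f(A)$ cannot contain a translate of the matrices of trace zero. Hence \eqref{eq:formula} forces $f$ to be directionally Lipschitz. The converse is Theorem \ref{thm:BLO}, since continuous semialgebraic functions are absolutely continuous on segments. Finally, adding $tI$ changes the spectral radius by at most $|t|$ and changes $\alpha$ by exactly $t$. The last two statements follow.
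\end{proof}

\subsection{Finite Samples}
We return to the setting of Section \ref{sec:model}. By \eqref{eq:basic}, the error in a convex combination of gradients is controlled by $\sigma$. When all multiplicities are at most two, only a thin set of points can make $\sigma$ large. Call a generic point \emph{$\del$-wild} if its leading index $a$ has $q_a=2$ and
\[
\eps|\theta_a|>\del(1+\re\theta_a).
\]

\begin{lem}[Samples without Wild Points]\label{lem:wild}
Suppose $q_a\le2$ for all $a$, and let $\del$ be small. If none of the points $y^i\ne x$ in \eqref{eq:combo} is $\del$-wild, then $\bar\xi\in\Sigma$, $\norm{\bar\xi}\lesssim1+\norm g$, and
\[
\norm{g-\Lambda_\bx(\bar\xi)}\lesssim(\eps+\del+\norm{x-\bx})(1+\norm g).
\]
If $\eps<\del$, then at a $\del$-wild point $\F_a=\C$ and $c_a\in\Omega(\eps/\del,\eps^2/\del^2)$.
\end{lem}
\begin{proof}
Each $\xi^i$ lies in $\Sigma$, so $\bar\xi$ does too. The numbers $\re\theta^i_a$ are nonnegative, so \eqref{eq:basic} gives
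\[
\sigma\le\del\Big(1+\sum_a\re\bar\theta_a\Big)\lesssim\del(1+\norm g+\sigma).
\]
Hence $\sigma\lesssim\del(1+\norm g)$, and both estimates follow from \eqref{eq:basic}. At a wild point, $|\theta_a|>\del/\eps$ and $\re\theta_a<(\eps/\del)|\theta_a|$. For $\eps<\del$ this excludes $\F_a=\R$. Writing $\theta_a=1/(2w)$, we obtain $|w|<\eps/\del$ and $\re w<(\eps/\del)|w|$.
\end{proof}

At a curved point the error allowed by \eqref{eq:basic} really occurs. Call a family of at most $n+1$ generic points $u^i\in\bU$ \emph{$K$-cancelling} if, for some convex weights $\mu_i$, the pairs $\xi(u^i)=(\pi^i,\theta^i)$ satisfy
\[
\sigma:=\eps\sum_i\mu_i\norm{\theta^i}\ge1/K\qquad\text{and}\qquad
\Big\Vert\sum_i\mu_i\theta^i\Big\Vert\le K\sigma.
\]

\begin{lem}[Cancellation and Curvature]\label{lem:cancel}
Let $\bx$ be curved and let $K\ge1$. There are $R,\eta>0$ for which the following holds for all small $\eps$. Let $(u^i)$ be a $K$-cancelling family with $\norm{u^i}\le b\eps$. Let $z^i\in Z\cap b\eps\B$ be independent random vectors with densities at most $K\eps^{-\dim Z}$, and let $y^i$ have coordinates $(u^i,z^i)$. Then, with probability at least $1/2$, every convex set $\cG$ containing the gradients $\nabla f(y^i)$ violates {\rm(I)} or {\rm(O)}.
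\end{lem}
\begin{proof}
Set $\Gamma(v):=P_Z(v-\nabla h(\bx))$. By Lemma \ref{lem:sd}, $\Gamma$ vanishes on $\csd f(\bx)$. Let $H_i$ be the symmetric operator $P_Z\nabla^2(\theta^i\cdot c)(\bx)$ on $Z$. It depends linearly and injectively on $\theta^i$, so $\norm{H_i}\gtrsim\norm{\theta^i}$. Up to $O(\eps^2)$, the vector $y^i-\bx$ is the sum of $z^i$ and a linear function of $u^i$. For the weights in the definition of a cancelling family, Taylor's theorem therefore gives
\[
\Gamma(g)=\sum_i\mu_iH_iz^i+W+O(\eps+\eps\sigma),
\]
where $W$ does not depend on the $z^i$. For some $i$ we have $\eps\mu_i\norm{H_i}\gtrsim\sigma$. The component of $\mu_iH_iz^i$ along a dominant eigenvector of $H_i$ then has density $\lesssim_K1/\sigma$, and it is independent of the other terms of the sum. The remainder is $O_K(\eps\sigma)$. Hence there is a $\tau=\tau(K)>0$ such that $\norm{\Gamma(g)}\ge\tau\sigma$ with probability at least $1/2$. Also $\norm g\lesssim_K\sigma$ by \eqref{eq:basic}.

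Fix $v^0\in\csd f(\bx)$ and $\eta<\min\{1,\tau/(2K)\}$. If (I) holds with $R\ge\norm{v^0}$, then $\cG$ has a point $g^0$ within $\eta$ of $v^0$. Put $s:=1/(K\sigma)\le1$ and $g':=(1-s)g^0+sg\in\cG$. Then $\norm{g'}\lesssim_K1$, so we may take $R\ge\norm{g'}$. On the event above, $\norm{\Gamma(g')}\ge\tau/K-\eta>\eta$, and (O) fails.
\end{proof}

We can now determine the consistent sample sizes. By Lemma \ref{lem:matrix}, the result applies to $\alpha$ at every matrix whose active eigenvalues are nonderogatory.

\begin{thm}[Consistent Sample Sizes]\label{thm:size}
Let $f=h_0+\alpha\circ F$, and let $\bx$ be transversal and curved. Let $\kappa$ be the number of indices $a$ with $q_a=2$ and $\F_a=\C$.
\begin{enumerate}[label=(\alph*)]
\item If all $q_a\le2$ and $\kappa=0$, then every rule with $m(\eps)\to\infty$ is consistent.
\item If all $q_a\le2$ and $\kappa\ge1$, then a rule is consistent if and only if
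\[
m(\eps)\,\eps^{\kappa/2}\to\infty\qquad\text{and}\qquad m(\eps)\,\eps^{(\kappa+5)/2}\to0.
\]
\item If some $q_a\ge3$, then no rule is consistent. In fact, there are $R,\eta>0$ such that, for all small $\eps$ and every $m$, the set $\cG_{m,\eps}$ violates {\rm(I)} or {\rm(O)} with probability at least $\eta$.
\end{enumerate}
\end{thm}
\begin{proof}
Here $x=\bx$, and $\mathcal Q$ denotes the box of radius $b\eps$ about $\bx$. In Steps 1--4 we assume that all $q_a\le2$.

\smallskip\noindent\emph{Step 1: One sample point.}
Fix $a$. Let $n_a\in\{0,1,2\}$ be the real dimension of the variable $c_a$, and let $\kappa_a$ count the nonreal double indices other than $a$. Let $W$ be a set of values of $c_a$ of measure $|W|$, with $|W|=1$ when $n_a=0$. We claim that, for a small constant $b'>0$,
\begin{align}
\Prob(y\in\mathcal Q,\ a\text{ leads},\ c_a\in W)&\gtrsim|W|\,\eps^{\kappa_a/2-n_a}
&&\text{if }W\subset b'\eps\B,\label{eq:low}\\
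\Prob(a\text{ leads},\ c_a\in W)&\lesssim|W|\,\eps^{\kappa_a/2-n_a}
&&\text{if }\phi\lesssim\eps\text{ on }W.\label{eq:up}
\end{align}
For \eqref{eq:low}, require $\norm\ell\le b\eps/2$ and $\ell_a>\ell_{a'}+b'\eps$ for all $a'\ne a$. Require also $c_{a'}\in(-b'\eps,0)$ for each other real double index, and $c_{a'}\in\Omega(b'\eps^{1/2},b'\eps)$ for each other nonreal one. Then $a$ leads. By (D), each requirement of the last kind costs a factor $\asymp\eps^{5/2}/\eps^2$, and the others cost a constant factor. For \eqref{eq:up}, note that if $a$ leads then $\phi(c_{a'})\le\phi(c_a)+\ell_a-\ell_{a'}\lesssim\eps$. So $c_{a'}\in\Omega(C\eps^{1/2},C\eps)$ for each other nonreal double index and some constant $C$, and (D) applies again.

\smallskip\noindent\emph{Step 2: Part (a) and sufficiency in (b).}
Fix a small $\del>0$. By Lemma \ref{lem:wild} and \eqref{eq:up}, a sample point is $\del$-wild with probability $\lesssim_\del\eps^{(\kappa+5)/2}$, and with probability zero if $\kappa=0$. So with probability tending to $1$ there is no $\del$-wild point. As $\del$ is arbitrary, Lemmas \ref{lem:sd} and \ref{lem:wild} give (O).

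By \eqref{eq:low}, a sample point has leading index $a$ and is of any given one of the following kinds with probability $\gtrsim_\del\eps^{\kappa/2}$.
\begin{enumerate}[label=(\roman*)]
\item For $a$ simple or real double: $\theta=0$. In the double case take $W=(-b'\eps,0)$.
\item For $a$ double: $|\theta_a|\asymp\eps^{-1/2}$ and $|\arg\theta_a|\le\pi/4$. Take $W=\{c_a\mid\re c_a>0,\ b'\eps/2\le|c_a|\le b'\eps\}$.
\item For $a$ nonreal double and either sign: $0<\re\theta_a\le2\del$ and $\mp\im\theta_a\asymp\eps^{-1/2}$. Take $W=\Omega_\pm(\rho,\del\rho^2)$ with $\rho^2=b'\eps/2$, and use \eqref{eq:Omega}.
\end{enumerate}
Since $m\eps^{\kappa/2}\to\infty$, all of these kinds occur with probability tending to $1$. Then, for each $a$, either a point of kind (i) or a combination of two points of kind (iii) gives a $\bar\xi$ within $2\del$ of $(e_a,0)$.

Let $(\pi,\theta)$ lie in a bounded subset of $\Sigma$. Weights of order $\eps^{1/2}$ on points of kinds (ii) and (iii) produce each $\theta_a$ up to an error $o(1)$. Divide the remaining weight, in the proportions $\pi_a$, among the approximations to $(e_a,0)$. The resulting $\bar\xi$ is within $2\del+o(1)$ of $(\pi,\theta)$, uniformly on the bounded set, and $\sigma\lesssim\eps^{1/2}$. Now \eqref{eq:basic} gives (I).

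\smallskip\noindent\emph{Step 3: Too many points.}
Let $a$ be a nonreal double index, and suppose that $m\eps^{(\kappa+5)/2}$ is bounded away from zero along a sequence $\eps\downarrow0$. By \eqref{eq:low}, each of the two events
\[
\{y\in\mathcal Q,\ a\text{ leads},\ c_a\in\Omega_\pm(\eps,\eps^2)\}
\]
has probability $\gtrsim\eps^{(\kappa+5)/2}$. So, with probability bounded away from zero, the first occurs in the first half of the sample and the second occurs in the second half. Condition on the indices of the earliest such points and on their $u$-coordinates. These two coordinates form a $16$-cancelling family, because by \eqref{eq:Omega} the weights that cancel $\im\theta_a$ give $\sigma\ge1/8$ and $\norm{\bar\theta}\le2$. By (D), the $z$-coordinates are conditionally independent with densities $\lesssim\eps^{-\dim Z}$. Lemma \ref{lem:cancel} shows that the rule is not consistent.

\smallskip\noindent\emph{Step 4: Too few points.}
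Let $a$ be as in Step 3, and suppose that $m\eps^{\kappa/2}$ is bounded along a sequence $\eps\downarrow0$. Let $\del'\in(0,1)$. If $a$ leads and $\re\theta_a\le\del'$, then $w=\sqrt{c_a}$ satisfies $|w|\lesssim\eps^{1/2}$ and $\re w=2|w|^2\re\theta_a\lesssim\del'\eps$. By \eqref{eq:up}, this has probability $\lesssim\del'\eps^{\kappa/2}$. Fix $\del'$ so small that, with probability at least $1/2$, it happens at no sample point. Then every $\bar\xi$ satisfies $\re\bar\theta_a\ge\del'\bar\pi_a$, and so lies at distance $\gtrsim\del'$ from $(e_a,0)$.

Now take $\del$ much smaller than $\del'$. As in Step 2, with probability tending to $1$ there is no $\del$-wild point. On the intersection of the two events, Lemma \ref{lem:wild} shows that $\cG_{m,\eps}$ lies at distance $\gtrsim\del'$ from the subgradient $\Lambda_\bx(e_a,0)$. So (I) fails, and (b) is proved.

\smallskip\noindent\emph{Step 5: Part (c).}
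Let $q_a\ge3$. Suppose that $\cG_{m,\eps}$ has a point $g$ within $\eta$ of $\Lambda_\bx(e_a,0)$. By Carath\'eodory's theorem, $g$ has the form \eqref{eq:combo} with at most $n+1$ terms. From \eqref{eq:basic}, and from Lemma \ref{lem:large} summed over the points at which $a$ leads, we get
\[
\norm{\bar\xi-(e_a,0)}\lesssim\eta+\eps+\sigma
\qquad\text{and}\qquad
\bar\pi_a\lesssim\eps^{1/q_a}\re\bar\theta_{a,1}+\sigma.
\]
Together these give $1\lesssim\eta+\eps+\sigma$. For small $\eta$ and $\eps$ it follows that $\sigma\gtrsim1$ and $\norm{\bar\theta}\lesssim\sigma$. Thus, when $R\ge\norm{\Lambda_\bx(e_a,0)}$, (I) implies that the $u$-coordinates of the sample contain a $K$-cancelling family, where $K$ is a constant. If they contain one with probability at most $1/2$, we are done. So assume that this probability exceeds $1/2$.

The family may lie near the boundary of the ball, where its $z$-coordinates have little room to vary. We move it inward by scaling. Put $t:=b/C_0$, and let $T$ be the linear map of $\bU$ that multiplies $\ell$ by $t$ and each $c_{a',j}$ by $t^{j+1}$. It multiplies all roots by $t$. Hence it preserves genericity and the leading index, and it multiplies $\theta_{a',j}$ by $t^{-j}$. Therefore it takes $K$-cancelling families to $Kt^{-N}$-cancelling families.

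Let $\mathcal L$ be the law of the coordinates $(u,z)$ of a sample point. Let $\tilde u$ have the law of $u$, let $\tilde z$ be independent of $\tilde u$ and uniform on $Z\cap b\eps\B$, and let $\mathcal L'$ be the law of $(T\tilde u,\tilde z)$. By (D), $\mathcal L'$ is supported in $\mathcal Q$ and has density $\lesssim\eps^{-n}$. Consequently
\[
\mathcal L=\varpi\mathcal L'+(1-\varpi)\mathcal L''
\]
for a probability law $\mathcal L''$ and a constant $\varpi\in(0,1)$. We may thus generate the sample from independent copies $(\tilde u^i,\tilde z^i)$ and independent coins. With probability $\varpi$ the $i$th coin shows heads and the $i$th point is $(T\tilde u^i,\tilde z^i)$. Otherwise the point is drawn afresh from $\mathcal L''$.

With probability at least $1/2$ the $\tilde u^i$ contain a $K$-cancelling family. Select one as a function of the $\tilde u^i$ alone. All of its coins show heads with probability at least $\varpi^{n+1}$, and then Lemma \ref{lem:cancel} applies to the corresponding sample points. Hence, for suitable $R$ and $\eta$, (I) or (O) fails with probability at least $\varpi^{n+1}/4$.
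\end{proof}

Part (a) is the directionally Lipschitz case and is included for comparison. Neither (a) nor the sufficiency in (b) uses curvature.

\section{The Gradient Sampling Algorithm}\label{sec:GS}

Let $f:\R^n\to\R$ be continuous, and continuously differentiable on an open set of full measure. We consider the algorithm of \cite{Kiw07,BL21} with zero termination tolerances.

\noindent\rule{\textwidth}{1pt}

\noindent{\bf The GS Algorithm}

\noindent Choose $m\ge n+1$, $\beta,\gamma,r_\eps,r_\nu\in(0,1)$, $\eps_0,\nu_0>0$, and a point $x^0$ of differentiability. For $k=0,1,\dots$ proceed as follows.
\begin{enumerate}[label=(\roman*)]
\item Stop if $\nabla f(x^k)=0$. Otherwise draw $y^1,\dots,y^m$ independently and uniformly from $x^k+\eps_k\B$. Let $g^k$ be the element of least norm in $\conv\{\nabla f(x^k),\nabla f(y^1),\dots,\nabla f(y^m)\}$.
\item If $\norm{g^k}\le\nu_k$, set $\eps_{k+1}=r_\eps\eps_k$, $\nu_{k+1}=r_\nu\nu_k$, $t_k=0$ and $x^{k+1}=x^k$.
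\item Otherwise leave $\eps_k$ and $\nu_k$ unchanged, put $d^k=-g^k/\norm{g^k}$, and let $t_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with
\begin{equation}\label{eq:armijo}
f(x^k+td^k)<f(x^k)-\beta t\norm{g^k}.
\end{equation}
Set $x^{k+1}=x^k+t_kd^k$ if $f$ is differentiable there. If it is not, let $x^{k+1}$ be a point of differentiability within $\min\{t_k,\eps_k\}$ of it with $f(x^{k+1})<f(x^k)-\beta t_k\norm{g^k}$.
\end{enumerate}
\noindent\rule{\textwidth}{1pt}

\subsection{Convergence}
Let $\cS$ be the set of points $\bx$ near which
\[
f=h+\re\sqrt c,
\]
where $h$ is smooth and $c$ is a smooth submersion into $\C$ with $c(\bx)=0$. This is the model \eqref{eq:model} with $J=1$, $q_1=2$ and $\F_1=\C$. So, for $f=h_0+\alpha\circ F$, the set $\cS$ contains every transversal point whose active eigenvalues are one conjugate pair of double eigenvalues. The test in step (ii) can be passed arbitrarily close to a nonstationary point of $\cS$.

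\begin{example}\label{ex:false}
Let $f(X)=\alpha(X)-\ip BX$ with $\tr B=1$. Suppose the active eigenvalues of $A$ are one nonderogatory conjugate pair of double eigenvalues. Then $A\in\cS$, and Theorem \ref{thm:all} gives $G_\del(A)=\{Y\mid\tr Y=0\}$ for every $\del>0$. Hence zero is a convex combination of gradients in every neighborhood of $A$. Yet $0\notin\csd f(A)$ unless $B$ commutes with $A^T$.
\end{example}

We therefore compare the probability of such a false signal with the expected length of a step. Fix $\bx\in\cS$ with $0\notin\csd f(\bx)$. Since $J=1$, we write $\Lambda_x(\theta)$ for $\Lambda_x(\xi)$. Let $\bar v=\Lambda_\bx(\theta^*)$ be the subgradient of least norm, and put $\brho:=\norm{\bar v}$ and $\bd:=-\bar v/\brho$. By Lemma \ref{lem:sd}, $\csd f(\bx)$ is a convex cone translated by $\nabla h(\bx)$. The projection theorem thus gives
\begin{equation}\label{eq:dbar}
\ip{\nabla h(\bx)}{\bd}=-\brho\qquad\text{and}\qquad
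\bar\zeta:=c'(\bx)\bd\in(-\infty,0].
\end{equation}

Consider one iteration with radius $\eps$ from a point $x$ of differentiability, and drop the index $k$. Define $\Delta\in[0,1]$ to be the step size that \eqref{eq:armijo} would select if $\norm g>\brho/2$, and to be zero otherwise. Near $\bx$, every point of differentiability is generic. There we set $y^0:=x$ and $\theta_i:=1/(2\sqrt{c(y^i)})$. Since $g=\sum_{i=0}^m\mu_i\nabla f(y^i)$ has least norm, whenever $g\neq0$ we have
\begin{equation}\label{eq:opt}
\ip{\nabla f(y^i)}{d}\le-\norm g\quad(0\le i\le m),\qquad
\sum_i\mu_i\ip{\nabla f(y^i)}{d}=-\norm g.
\end{equation}

\begin{lem}[False Signals and Expected Steps]\label{lem:race}
There are an open neighborhood $U$ of $\bx$ and constants $\bar\eps,K>0$ such that, for $x\in U$ and $\eps\le\bar\eps$,
\begin{enumerate}[label=(\alph*)]
\item $\Prob(\norm g\le\brho/2)\lesssim\eps^3$, and this probability is zero if $|c(x)|>K\eps$;
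\item $\Ex\Delta\gtrsim\eps^{5/2}$ if $|c(x)|\le K\eps$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Take $\del$, $U$ and $\bar\eps$ small. By Lemma \ref{lem:wild}, $\norm g>\brho/2$ unless one of $y^1,\dots,y^m$ is $\del$-wild. The center $x$ does not matter here, as it does not contribute to $\sigma$. At a wild point, $c$ lies in a set of area $\lesssim\eps^5$ on which $|c|\lesssim\eps^2$. By (D), this has probability $\lesssim\eps^3$, and it is impossible unless $|c(x)|\lesssim\eps$.

(b) We distinguish two cases by means of a small constant $\eta>0$, to be fixed in the first case.

\smallskip\noindent\emph{Case 1: $|c(x)|\le\eta^4\eps$.}
The constants in $O(\cdot)$ do not depend on $\eta$. We choose $U$ and $\bar\eps$ after $\eta$, so every term that tends to zero as $(x,\eps)\to(\bx,0)$ may be taken to be at most $\eta^2$.

Put $Q:=c''(\bx)[\bd,\bd]$, $L:=\eta^{-1}\eps^{-1/2}$ and $(\omega_1,\omega_2,\omega_3):=(\mathrm i,-\mathrm i,1)$. If $\bar\zeta<0$ or $Q=0$, let $s_1=s_2=s_3=0$. Otherwise choose $s_j\in\{\pm\frac12\}$ so that
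\begin{equation}\label{eq:signs}
s_j\re(\omega_jQ)=-\tfrac12|\im Q|\quad(j=1,2),\qquad s_3\re Q=\tfrac12|\re Q|.
\end{equation}
Say that a generic point $y$, with $\theta=1/(2\sqrt{c(y)})$, is of \emph{type $j$} if
\[
\norm{y-x-s_j\eps\bd}\le\eta\eps,\qquad|\theta-L\omega_j|\le\eta L,
\]
and, for $j=1,2$, also $\re\theta\le\eta^2$. The conditions on $\theta$ describe a set of values $c=1/(4\theta^2)$ with $|c|\le\eta^2\eps$. The Jacobian of this map is $1/(4|\theta|^6)$, so the set has area $\asymp_\eta\eps^{5/2}$ for $j=1,2$ and $\asymp_\eta\eps^2$ for $j=3$. Since $s_j\bar\zeta=0$, we also have $|c(x+s_j\eps\bd)|\le2\eta^2\eps$. For $3\eta\le b$ we can therefore apply (D) to the ball of radius $\eta\eps$ about $x+s_j\eps\bd$. It shows that the event
\[
\mathcal E:=\{y^1\text{ has type }1,\ y^2\text{ has type }2,\text{ and }y^3,\dots,y^m\text{ have type }3\}
\]
has probability $\gtrsim_\eta\eps$. Note that $m\ge3$, because $n\ge2$. Assume that $\mathcal E$ occurs.

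For large $L$ the triangle with vertices $\theta_1,\theta_2,\theta_3$ contains $\theta^*+\eta^2$. As $\eps L\to0$, \eqref{eq:basic} gives $\norm g\le\brho+O(\eta^2)$. Lemma \ref{lem:wild} with $\del=2\eps L$ then shows that $\bar\theta:=\sum_i\mu_i\theta_i=O(1)$ and that $g$ is within $O(\eta^2)$ of $\csd f(\bx)$. Every $v\in\csd f(\bx)$ satisfies $\norm{v-\bar v}^2\le\norm v^2-\brho^2$. Hence
\begin{equation}\label{eq:close}
\norm{g-\bar v}=O(\eta)\qquad\text{and}\qquad\norm{d-\bd}=O(\eta).
\end{equation}

Suppose first that $\bar\zeta<0$ or $Q=0$. Then $\phi(c(\bx+t\bd))=O(t^{3/2})$ as $t\downarrow0$. This follows from \eqref{eq:sub} if $\bar\zeta<0$, and from $c(\bx+t\bd)=O(t^3)$ otherwise. By \eqref{eq:dbar}, some power $\bar t$ of $\gamma$ satisfies $f(\bx+\bar t\bd)<f(\bx)-\beta\bar t\brho$. By continuity and \eqref{eq:close}, $\bar t$ satisfies \eqref{eq:armijo} when $\eta$ and $U$ are small. So $\Ex\Delta\gtrsim_\eta\eps$.

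Now suppose that $\bar\zeta=0$ and $Q\ne0$. We show that the choice \eqref{eq:signs} turns $\zeta:=c'(x)d$ toward the negative real axis, where $\phi$ vanishes. By \eqref{eq:close}, $\zeta=O(\eta)$. For a point $y^i$ of type $j$ we have $c'(y^i)d-\zeta=\eps(s_jQ+O(\eta))$, and so
\[
\tau_i:=\re\big(\theta_i(c'(y^i)d-\zeta)\big)=L\eps\big(s_j\re(\omega_jQ)+O(\eta)\big).
\]
With $\tau_0:=0$, we have $\ip{\nabla f(y^i)}{d}=\ip{\nabla h(x)}{d}+\re(\theta_i\zeta)+\tau_i+O(\eps)$ for all $i$. Thus \eqref{eq:opt} implies that
\begin{equation}\label{eq:lp}
\re(\theta_i\zeta)+\tau_i\le\sum_l\mu_l\tau_l+O(|\zeta|+\eps).
\end{equation}
All $\re\theta_i$ are positive and $\bar\theta=O(1)$, so the points of type 3 have total weight $O(1/L)$. Also $|\theta_0|\ge L/(2\eta)$ and $\mu_0|\theta_0|\le|\bar\theta|+2L$, so $\mu_0=O(\eta)$. Therefore $\mu_1+\mu_2=1-O(\eta)$, and
\[
\sum_l\mu_l\tau_l=L\eps\big(-\tfrac12|\im Q|+O(\eta)\big).
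\]
Divide \eqref{eq:lp} by $L$. The cases $i=1,2$ and the case $i=3$ give, respectively,
\[
|\im\zeta|=O(\eta\eps+|\zeta|/L)\qquad\text{and}\qquad
\re\zeta\le-\tfrac12\eps|Q|+O(\eta\eps+\eta|\zeta|).
\]
For small $\eta$ it follows that $\lambda:=-\re\zeta$ lies in $[\eps|Q|/4,1]$ and that $|\im\zeta|=O(\eta\sqrt{\eps\lambda})$.

Let $t$ be the power of $\gamma$ in $(\gamma\eta\eps,\eta\eps]$. The increment $c(x+td)-c(x)=t(\zeta+O(t))$ has real part at most $-t\lambda/2$ and imaginary part $O(t\eta\sqrt{\eps\lambda})$. By \eqref{eq:sub},
\[
\phi(c(x+td))-\phi(c(x))\le O(\eta\sqrt{t\eps})=O(\eta^{1/2}t).
\]
With \eqref{eq:dbar} and \eqref{eq:close} this gives $f(x+td)-f(x)\le-t(\brho-O(\eta^{1/2}))$. So $t$ satisfies \eqref{eq:armijo} when $\eta$ is small, and $\Ex\Delta\gtrsim_\eta\eps^2$. We now fix $\eta$.

\smallskip\noindent\emph{Case 2: $\eta^4\eps<|c(x)|\le K\eps$.}
Let $w_0:=\sqrt{c(x)}$, so that $\re w_0>0$ and $|w_0|\asymp\eps^{1/2}$. On $x+\eps^{3/2}\B$ there is a smooth branch $w$ of $\sqrt c$ with $w(x)=w_0$. Its first and second derivatives are $O(\eps^{-1/2})$ and $O(\eps^{-3/2})$. On this ball $f=\max\{f_+,f_-\}$, where $f_\pm:=h\pm\re w$. Choose small constants $\del_1$ and then $\del_2$. For $0<t\le\del_2\eps^{3/2}$,
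\begin{equation}\label{eq:taylor}
f_\pm(x+td)\le f(x)+t\ip{\nabla f_\pm(x)}{d}+O(\del_2t).
\end{equation}
By \eqref{eq:opt}, $\ip{\nabla f_+(x)}{d}\le-\norm g$.

If $\re w_0\ge\del_1\eps$, then $f(x+td)=f_+(x+td)$ for these $t$. So they all satisfy \eqref{eq:armijo} whenever $\norm g>\brho/2$, and (a) gives $\Ex\Delta\gtrsim_{\del_2}\eps^{3/2}$.

If $\re w_0<\del_1\eps$, then the disc of radius $\del_1\eps$ about $-w_0+2\del_1\eps$ lies in the open right half-plane. Its image under squaring has area $\asymp_{\del_1}\eps^3$ and lies within $O(\eps^{3/2})$ of $c(x)$. By (D), $\sqrt{c(y^1)}$ falls in this disc with probability $\gtrsim_{\del_1}\eps$. In that event $|\theta_1+\theta_0|=O(\del_1)$, and so
\[
\norm{\nabla f(y^1)-\nabla f_-(x)}=\norm{\Lambda_{y^1}(\theta_1)-\Lambda_x(-\theta_0)}=O(\del_1+\eps^{1/2}).
\]
If also $\norm g>\brho/2$, then \eqref{eq:opt} and \eqref{eq:taylor} show that every $t\in(0,\del_2\eps^{3/2}]$ satisfies \eqref{eq:armijo}. By (a), the two events occur together with probability $\gtrsim_{\del_1}\eps$. Since $\del_1$ and $\del_2$ are fixed, $\Ex\Delta\gtrsim\eps^{5/2}$.
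\end{proof}

We use L\'evy's conditional Borel--Cantelli lemma in the following form \cite{Fre73}. If $(\cF_k)$ is a filtration and $X_k\in[0,1]$ is $\cF_{k+1}$-measurable, then, almost surely, $\sum_kX_k<\infty$ if and only if $\sum_k\Ex[X_k\mid\cF_k]<\infty$. The passage below from a cluster point to a limit is Kiwiel's \cite[Theorem 3.3]{Kiw07}.

\begin{thm}[Convergence at a Nonreal Double Eigenvalue]\label{thm:conv}
With probability $1$, either the GS algorithm stops at a point where $\nabla f=0$, or every cluster point $x^*\in\cS$ of its iterates satisfies $0\in\csd f(x^*)$.
\end{thm}
\begin{proof}
The nonstationary points of $\cS$ are covered by countably many of the neighborhoods $U$ in Lemma \ref{lem:race}. So it suffices to fix one of them and to show that, almost surely, an infinite run has no cluster point $x^*\in U\cap\cS$. Such a point has $c(x^*)=0$, since $f$ is locally Lipschitz where $c\ne0$. Let $\cF_k$ be the history before iteration $k$, and let $\Delta_k$ be the value of $\Delta$ at that iteration. We argue on the event that $x^*$ exists, ignoring null sets.

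The values $f(x^k)$ decrease to $f(x^*)$, so $\sum_kt_k\norm{g^k}<\infty$. For large $k$, step (iii) is executed whenever $\norm{g^k}>\brho/2$. Indeed, either step (ii) occurs finitely often or $\nu_k\to0$. Hence $\sum_k\Delta_k<\infty$, and so
\begin{equation}\label{eq:sum}
\sum_k\Ex[\Delta_k\mid\cF_k]<\infty.
\end{equation}

We claim that $\norm{g^k}$ is bounded away from zero over all large $k$ with $x^k\in U$. This is clear if step (ii) occurs finitely often. Otherwise $\eps_k\to0$, and for large $k$ with $x^k\in U$, Lemma \ref{lem:race} gives
\[
\Prob(\norm{g^k}\le\brho/2\mid\cF_k)\lesssim\Ex[\Delta_k\mid\cF_k].
\]
By \eqref{eq:sum} and L\'evy's lemma, only finitely many $k$ have both $x^k\in U$ and $\norm{g^k}\le\brho/2$. This proves the claim.

Since $\norm{x^{k+1}-x^k}\le2t_k$, the steps taken from points of $U$ have finite total length. Choose $s>0$ with $x^*+2s\B\subset U$. There is an iterate within $s$ of $x^*$ after which these steps have total length less than $s$. From then on the iterates remain in $U$, and so $x^k\to x^*$. By the claim, $\liminf_k\norm{g^k}>0$. Thus step (ii) occurs finitely often, and $\eps_k$ is eventually a constant $\eps_*$.

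Put $\eps:=\min\{\eps_*,\bar\eps\}$. For all large $k$ we have $|c(x^k)|\le K\eps$. With conditional probability $(\eps/\eps_*)^{nm}$ the whole sample falls in $x^k+\eps\B$, and given this its points are independent and uniform there. By Lemma \ref{lem:race}(b), $\Ex[\Delta_k\mid\cF_k]$ is bounded away from zero for large $k$. This contradicts \eqref{eq:sum}.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

The directionally Lipschitz hypothesis of \cite{BLO02a,BL21} marks the exact range of the gradient formula for the spectral abscissa and the spectral radius at nonscalar matrices. Beyond it, gradients of size $1/\eps$ can cancel one another, and the curvature of the manifold of multiple eigenvalues leaves a remainder of order one. At nonreal double eigenvalues the gradients that cancel in this way are much rarer than the useful ones. This accounts both for the range of sample sizes in Theorem \ref{thm:size}(b) and for Theorem \ref{thm:conv}. At higher multiplicities, Lemma \ref{lem:large} shows that the subdifferential cannot be approached without such cancellation.

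Three questions remain. First, Theorem \ref{thm:conv} allows only one active pair. With more active eigenvalues the useful samples become rarer, and our comparison of probabilities does not carry over. Second, Theorem \ref{thm:size}(c) concerns balls centered at the multiple eigenvalue, whereas the algorithm samples about its iterates. It therefore does not show that the algorithm fails at a triple eigenvalue, and we do not know whether the iterates stay far enough away to avoid the error. Third, Theorem \ref{thm:all} covers derogatory matrices, but we have not determined the consistent sample sizes there.

\begin{thebibliography}{99}
\bibitem{Fre73} D. Freedman, \emph{Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product}, Ann. Probab. 1 (1973), 910--925.
\end{thebibliography}

\end{document}
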